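# A Single Kernel for All Two-Sided Disjunctions: Tight Margin Bounds for Vertex Separators

Claude

*Autonomous unpublished manuscript*

## 1. Separating Two-Sided Disjunctions without Labels

We show that unlabeled data alone determine a feature map under which every compatible two-sided disjunction is a linear separator with a large margin. We also find the best margin that any such map can guarantee.

Examples are nonempty subsets of a set $V$ of $n\ge2$ variables. A two-sided disjunction, or *labeling*, is a pair $h=(h_+,h_-)$ of disjoint subsets of $V$, the positive and negative indicators. The other variables form the set $K$ of *non-indicators*. An example is *positive* if it meets $h_+$ but not $h_-$, and *negative* in the opposite case. In either case $h$ is *compatible* with it.

The commonality graph $G_{\rm com}(U)$ of an unlabeled sample $U$ joins two variables when some example of $U$ contains both. Thus the examples of $U$ are cliques. Relative to a graph $G$ on $V$, a labeling has three parameters:

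- $k$ is the number of non-indicators;
- $e$ is the number of *crossing* edges, those between $h_+$ and $h_-$;
- $t$ is the number of components of $G\setminus K$ that meet $h_+$.

Note that $t$ is at most the total number $T$ of components of $G\setminus K$. If $G=G_{\rm com}(U)$ and $h$ is compatible with $U$, then $e=0$ and $K$ is a vertex separator.

An *embedding* $\phi$ maps the cliques of $G$, including single vertices, into the unit ball of a Hilbert space. A *probe* for $h$ is a vector $w$ with $\langle w,\phi(x)\rangle\ge1$ on all positive cliques and $\langle w,\phi(x)\rangle\le-1$ on all negative cliques. The *cost* $B_\phi(h)$ is the least value of $\|w\|^2$ over probes, that is, the inverse squared margin.

**Results.** For every graph we construct, in polynomial time, one embedding such that all labelings simultaneously satisfy

$$B_\phi(h)=\tilde O\big((k+1)^2(k+e)+t+1\big),$$

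where $\tilde O$ hides powers of $\log n$ (Theorem 1). For compatible labelings this is $\tilde O(k^3+t+1)$, whatever the degrees or frequencies of the non-indicators.

The exponent 3 is optimal. On some graphs of size polynomial in $k$, every embedding has a labeling of cost $k^{3-\gamma}$ with $e=0$ and $t=1$, for any fixed $\gamma>0$. The term $k^2e$ is optimal in the same sense (Theorem 2).

By comparison, only $n^{O(k+e+t)}$ labelings have given parameters, so the Halving algorithm makes $O((k+e+t)\log n)$ mistakes. Kernel margins therefore match this counting bound for edge cuts and are cubically worse for vertex cuts.

Section 5 applies the embedding to learning under random classification noise.

**Earlier work.** Two-sided disjunctions come from the compatibility model of Balcan & Blum (2010); see also Blum & Balcan (2007). The learners of Balcan et al. (2013) use labels to locate non-indicators and delete them from the graph. Their semi-supervised bounds depend on the minimum non-indicator probability $\epsilon_0$.

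The guarantees we know for label-free graph representations are stated in terms of cut edges. Herbster et al. (2008) obtain cost $\tilde O(e+1)$ on connected graphs when $k=0$, by placing a binary tree over a depth-first order. We reuse that device. Cesa-Bianchi et al. (2013) weight the cut edges by resistance, and HaoChen et al. (2021) analyze linear probes on spectral features when the cut has small weight. A single non-indicator adjacent to every variable can force $\Omega(n)$ cut edges.

Small vertex cuts have small VC dimension (Kleinberg, 2000; Feige & Mahdian, 2006), but most classes of small VC dimension have no large-margin embedding (Ben-David et al., 2002).

The hierarchy in Section 2 is the low-degree hierarchy of Duan & Pettie (2020), which builds on Fürer & Raghavachari (1994). Keeping only $k+1$ neighbors of a cluster is an idea from fault-tolerant connectivity labels (Parter et al., 2024; Long et al., 2025). Those labels are decoded by a graph algorithm, whereas our decoder must be a linear function of small norm.

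The lower bounds use Sherstov's (2011) pattern matrices and a tensor expansion in the spirit of his XOR lemmas (Sherstov, 2012). The step that produces the third factor of $k$ is specific to vertex separators.

## 2. Bounding the Number of Positive Intervals by $k+e$

This section orders the variables so that the relevant part of any labeling is a union of few intervals. The first lemma connects a set of vertices by a forest of bounded degree, except across a set of less than half its size.

**Lemma 1.** *Given $G$ and a nonempty $Z\subseteq V$, one can find in polynomial time a set $Z'\subseteq V$ with $|Z'|<|Z|/2$ and a forest $F\subseteq G$ of maximum degree at most 4 that contains $Z\setminus Z'$, such that vertices of $Z$ in the same component of $G\setminus Z'$ lie in the same tree of $F$.*

*Proof.* We maintain a forest $F^0$ with one tree in each component of $G$ that meets $Z$. The forest contains $Z$, and all its vertices of degree at most 1 lie in $Z$. Let $X_j$ be the set of vertices of degree at least $j$ in $F^0$.

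Suppose some path in $G\setminus X_4$ joins two different trees of $F^0\setminus X_5$, and take a shortest one. Its interior avoids $F^0$, and its ends have degree at most 3. The ends lie in one tree of $F^0$, and the path between them in that tree passes through some $v\in X_5$. Add the new path, delete an edge at $v$ from the resulting cycle, and repeatedly prune leaves outside $Z$.

This step lowers $\sum_u\max\{0,\deg(u)-4\}$, so it can occur at most $2n$ times. When no such path remains, put $Z'=X_4$ and $F=F^0\setminus X_5$. The degree and connectivity claims then hold. A tree with $j\ge1$ vertices of degree at least 4 has at least $2j+2$ leaves, so $|Z'|<|Z|/2$. □

Put $Z_1=V$ and $\Lambda=\lceil\log_2n\rceil+1$. Apply Lemma 1 to $Z_i$ to obtain $F_i$ and $Z_{i+1}$, until $Z_{i+1}$ is empty. This takes at most $\Lambda$ rounds.

The *level* of $v$ is the largest $i$ with $v\in Z_i$. Let $R(v)$ be the component of $v$ in the subgraph induced by the variables of level at most that of $v$. The sets $R(v)$ are the *clusters*. The *core* of a cluster $R$ is $\{v:R(v)=R\}$, the set of its variables of highest level, and we call this level the level of $R$. Write $\Gamma(R)$ for the set of neighbors of $R$ outside $R$. We use three properties.

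- **(H1)** Clusters of the same level are disjoint. The clusters containing a given variable are nested, and there are at most $\Lambda$ of them.
- **(H2)** If $u$ is adjacent to $v$ and its level is at least that of $v$, then $R(v)\subseteq R(u)$. If $u\in\Gamma(R)$, then $R\subsetneq R(u)$.
- **(H3)** The core of a cluster of level $i$ lies in a single tree of $F_i$.

The first two follow from the definition. For the third, the cluster is connected and avoids $Z_{i+1}$, and its core lies in $Z_i$, so Lemma 1 applies.

For each $i$ and each tree of $F_i$, list the level-$i$ variables of the tree in depth-first order, and call the list a *segment*. The segments partition $V$. Concatenate them to number the variables $0,\dots,n-1$.

A *block* is a dyadic interval $[j2^i,(j+1)2^i)$ with $0\le i<\Lambda$ that meets $V$. Each variable lies in $\Lambda$ blocks, and each interval of variables is a disjoint union of at most $2\Lambda$ blocks.

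Given a labeling, call a cluster *touched* if it contains a non-indicator or an endpoint of a crossing edge. By (H1), each level has at most $k+2e$ touched clusters.

**Lemma 2.** *For every labeling there is a family $\mathcal I$ of at most $10(k+e)\Lambda^2$ disjoint blocks, all contained in $h_+$, that covers every $u\in h_+$ for which $R(u)$ is touched.*

*Proof.* Fix a level $i$. By (H3), the cores of its touched clusters lie in at most $k+2e$ segments. Consider the maximal runs of positive indicators in these segments.

A run either ends its segment or is followed by a variable outside $h_+$. In the second case, the depth-first walk leaves $h_+$ along some edge between its first visits to these two consecutive variables. The walk uses each edge once in each direction, and at most $4k+e$ edges of $F_i$ have exactly one end in $h_+$.

Hence there are at most $5(k+e)$ runs at each level. Split each run into at most $2\Lambda$ blocks. □

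## 3. Building the Embedding

Lemma 2 describes the labeling on the cores of touched clusters. Untouched clusters may be too numerous to describe one by one, so each must read its sign from its neighbors. Reading through one level at a time could lose a factor $k$ of margin at every level.

We avoid this loss by letting an example read the neighbors of all the clusters above it at once. The largest untouched one sees only touched cores, where the labeling is already described. The readings of touched clusters may be wrong. However, each such reading is constant across its cluster, so one extra coordinate cancels it exactly.

For $S\subseteq V$, let $S[\kappa]$ be the first $\min\{\kappa,|S|\}$ elements of $S$. Let $\mathrm{blk}(u)$ be the 0/1 vector, indexed by blocks, that marks the blocks containing $u$. Define $\mathrm{cl}(u)$ in the same way for clusters.

**Algorithm 1** Embedding the Cliques of a Graph

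```
Input: graph G and a clique x
Compute the levels, clusters and blocks of G (once, for all x)
Let v be the first variable of lowest level in x
for κ = 1, 2, 4, ..., 2^Λ do
    Set y = Σ_{u ∈ x[κ]} blk(u)
    for each cluster R containing v do
        Set y = y + Σ_{u ∈ Γ(R)[κ]} blk(u)
    Set φ_κ(x) = ( y/κ , cl(v) , 1 )
Output: φ(x) = ( φ_1(x), φ_2(x), φ_4(x), ... ) / (Λ+1)^2
```

**Theorem 1.** *For every graph $G$, Algorithm 1 computes in polynomial time an embedding of dimension $O(n\log n)$ under which every labeling $h$ satisfies*

$$B_\phi(h)=O\big((k+1)^2(k+e)\log^6n+(t+1)\log^4n\big).$$

*Proof.* **The Probe:** Let $\kappa$ be the least power of two exceeding $k$. We define a vector $w$ on the coordinates of $\phi_\kappa$.

Take $\mathcal I$ from Lemma 2, and let $\iota(S)$ be the number of variables of $S$ covered by $\mathcal I$. Call a cluster $R$ *enclosed* if it is untouched, $R\subseteq h_+$, and $\Gamma(R)\subseteq K$. An enclosed cluster is a component of $G\setminus K$, so there are at most $t$ of them.

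The nonzero weights of $w$ are:

- $2\kappa$ on each block of $\mathcal I$;
- $-2\,\iota(\Gamma(R)[\kappa])$ on each touched cluster $R$;
- $2$ on each enclosed cluster;
- $-1$ on the constant coordinate.

The contributions of touched clusters cancel. Hence $\langle w,\phi_\kappa(x)\rangle=2\,\mathrm{sc}(x)-1$, where

$$\mathrm{sc}(x)=\iota(x[\kappa])+\sum_{R\ni v,\ R\text{ untouched}}\Big(\iota(\Gamma(R)[\kappa])+I[R\text{ is enclosed}]\Big).$$

Every summand is a nonnegative integer. An untouched cluster is connected, avoids $K$, and meets no crossing edge. So its variables are indicators of a single sign, and its neighbors outside $K$ have that sign too.

**Negative Cliques:** Suppose $x$ avoids $h_+$. Then $\iota(x[\kappa])=0$. If an untouched cluster $R$ contains $v$, then $v\in h_-$, so both $R$ and $\Gamma(R)$ avoid $h_+$. Therefore $\mathrm{sc}(x)=0$.

**Positive Cliques:** Suppose $x$ meets $h_+$ and avoids $h_-$.

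First assume that $R(v)$ is touched. The set $x[\kappa]$ either equals $x$ or has more than $k$ elements, so it contains some $u\in h_+$. Since $x$ is a clique and $v$ has the lowest level in it, (H2) gives $R(v)\subseteq R(u)$. So $R(u)$ is touched, $u$ is covered, and $\mathrm{sc}(x)\ge1$.

Otherwise, let $R$ be the largest untouched cluster containing $v$. Then $v\in h_+$ and $R\subseteq h_+$. If $\Gamma(R)\subseteq K$, then $R$ is enclosed and $\mathrm{sc}(x)\ge1$. If not, $\Gamma(R)[\kappa]$ contains a variable $u\notin K$, which must lie in $h_+$. By (H2), $R(u)$ strictly contains $R$, so it is touched. Again $u$ is covered and $\mathrm{sc}(x)\ge1$.

**Norms and Running Time:** The vector $y$ is a sum of at most $(\Lambda+1)\kappa$ vectors of length $\sqrt\Lambda$. Hence

$$\|\phi_\kappa(x)\|^2\le(\Lambda+1)^2\Lambda+\Lambda+1\le(\Lambda+1)^3.$$

There are $\Lambda+1$ values of $\kappa$, so $\|\phi(x)\|\le1$. For the weights we have

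$$\|w\|^2\le40\kappa^2(k+e)\Lambda^2+4\kappa^2(k+2e)\Lambda+4t+1,$$

and $\kappa\le2(k+1)$. The vector $(\Lambda+1)^2w$, padded with zeros, is a probe with the claimed norm. There are $O(n)$ blocks and at most $n$ clusters, which gives the dimension. Lemma 1 gives the running time. □

## 4. The Cubic Dependence on $k$ is Necessary

The term $t$ in Theorem 1 is unavoidable. On $t$ isolated vertices, some signs $y_v$ satisfy $\|\sum_vy_v\phi(v)\|^2\le t$, and any probe for them has $t\le\|w\|\sqrt t$.

The term $k^3$ has two sources. First, a disjunction over $k$ variables can force a probe of moderate norm to take values nearly $k$ times its margin on many vertices. Second, $k$ more non-indicators can detach $k$ of those vertices and reverse their signs. Reversing $k$ values of size $k$ takes squared norm about $k\cdot k^2$.

### 4.1. The Hard Graphs

A *term* is a partial assignment to $z\in\{\pm1\}^m$. Let $\mathcal T$ be a set of terms, each carrying a sign, such that no string satisfies terms of both signs. Put $f(z)=+1$ if $z$ satisfies a positive term, and $f(z)=-1$ otherwise. Given integers $q\ge2$ and $r\ge1$, the graph has the following vertices.

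- There is a *column* for each $c=(j,\sigma)\in[q]^m\times\{\pm1\}^m$.
- There is a *hub* for each pair $(\tau,c|_\tau)$, where $\tau\in\mathcal T$ and $c|_\tau$ is the restriction of a column to the positions fixed by $\tau$. It is adjacent to all columns with that restriction.
- There is one *apex*, adjacent to all hubs of positive terms.
- Each column has $r$ *legs*. A leg is a path from the column through a new vertex, its *joint*, to another new vertex, its *leaf*.

For $g\in\{\pm1\}^{m\times q}$, put $z(g,c)_i=\sigma_i\,g_{i,j_i}$, and define a labeling $h_g$ as follows. The apex is positive. The hub $(\tau,c|_\tau)$ has the sign of $\tau$ if $z(g,c)$ satisfies $\tau$, and is a non-indicator otherwise. The column $c$ and its legs have sign $f(z(g,c))$. This labeling has no crossing edges, and its positive indicators induce a connected subgraph.

To *flip* a leg is to reverse the sign of its leaf. We pay for a flip either by making the joint a non-indicator or by accepting one crossing edge.

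Hubs and joints are pairwise nonadjacent. So with the first method of payment, all these labelings are compatible with the sample $U$ consisting of the edges and the single leaves. The commonality graph of $U$ is the graph just described.

For real functions on a cube, write $\psi\cdot p=\sum_z\psi(z)p(z)$ and $\|\psi\|_1=\sum_z|\psi(z)|$. Say that $\psi$ has *order* $d$ if $\psi\cdot p=0$ for every polynomial $p$ of degree less than $d$.

**Lemma 3.** *Split the $m$ positions into $a$ groups of equal size. Let $\psi_0,\psi_1$ be real functions of the bits of one group such that*

- *$\|\psi_0\|_1=1$ and $\|\psi_1\|_1\le\eta\le1$;*
- *$\psi=\psi_0+\psi_1$ has order $d$;*
- *$f(z)\,\psi_0^{\otimes a}(z)\ge0$ for all $z$.*

*For integers $1\le u\le a$ and $s\ge1$, put*

$$B_0=\frac1{16\cdot9^a}\min\big\{q^{ud},\ s\,\eta^{-2(a-u)}\big\},$$

*and suppose $r\ge4s\sqrt{B_0}$. Then under every embedding, some labeling obtained from some $h_g$ by at most $s$ flips has cost at least $B_0$. This holds for either method of payment, even if flips are allowed only at columns $c$ for which some group of $z(g,c)$ lies in the support of $\psi_1$.*

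*Proof.* Let $B\ge1$ be the largest cost of these labelings, and suppose $B<B_0$.

**Splitting the Test Function:** Expand $\psi_0^{\otimes a}=(\psi-\psi_1)^{\otimes a}=\Theta+\Xi$, where $\Theta$ collects the products with at least $u$ factors $\psi$. Then $\Theta$ has order $ud$. Since $\|\psi\|_1\le2$,

$$\|\Theta\|_1\le3^a,\qquad\|\Xi\|_1\le3^a\eta^{a-u}.$$

Let $\nu=|\Xi|/\|\Xi\|_1$. Every string in the support of $\nu$ has a group in the support of $\psi_1$. If $\Xi=0$, flip nothing and omit the estimates involving $\nu$ below.

**Choosing the Flips:** Let $c(g,j,z)$ be the unique column $(j,\sigma)$ with $z(g,c)=z$. Fix $g$ and draw a random leg as follows. Take $z\sim\nu$, a uniform $j$, and a uniform leg at $c(g,j,z)$. Let $X$ be $f(z)$ times the embedding of its leaf.

For independent copies $X_1,\dots,X_s$ we have $\mathbb E\|\frac1s\sum_iX_i-\mathbb EX\|^2\le1/s$. Fix an outcome for which this squared distance is at most $1/s$. Flip the legs that were drawn, and let $w_g$ be a probe for the resulting labeling with $\|w_g\|^2\le B$. Each drawn leaf has had its sign reversed, so $\langle w_g,X_i\rangle\le-1$ for all $i$. It follows that

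$$\langle w_g,\mathbb EX\rangle\le\sqrt{B/s}.$$

Let $\bar\phi(c)$ be the average embedding of the $r$ leaves at $c$. At most $s$ of them are flipped, so every column satisfies

$$f(z(g,c))\,\langle w_g,\bar\phi(c)\rangle\ge1-\frac sr\big(1+\sqrt B\big)\ge\frac12.$$

Define $p(z)=\mathbb E_{g,j}\langle w_g,\bar\phi(c(g,j,z))\rangle$, with $g$ and $j$ uniform. Averaging the last two displays gives

$$f(z)p(z)\ge\tfrac12\ \text{ for all }z,\qquad\mathbb E_{z\sim\nu}|p(z)|\le\sqrt{B/s}.\tag{1}$$

**Bounding the Fourier Tail:** For $S\subseteq[m]$, put

$$\hat w(S,j)=\mathbb E_g\Big[w_g\prod_{i\in S}g_{i,j_i}\Big],\qquad\hat\phi(S,j)=\mathbb E_\sigma\Big[\bar\phi(j,\sigma)\prod_{i\in S}\sigma_i\Big].$$

When $z$ is uniform, the triple $(g,j,\sigma)$ is uniform. So the Fourier coefficients of $p$ are $\hat p(S)=\mathbb E_j\langle\hat w(S,j),\hat\phi(S,j)\rangle$.

Parseval's identity gives $\sum_S\|\hat\phi(S,j)\|^2\le1$ for each $j$. A fixed character of $g$ of degree at least $ud$ has the form $\prod_{i\in S}g_{i,j_i}$ with probability at most $q^{-ud}$ over $j$. A second use of Parseval therefore gives $\mathbb E_j\sum_{|S|\ge ud}\|\hat w(S,j)\|^2\le Bq^{-ud}$. By Cauchy–Schwarz,

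$$\sum_{|S|\ge ud}|\hat p(S)|\le\sqrt B\,q^{-ud/2}.\tag{2}$$

**Combining the Bounds:** The function $\psi_0^{\otimes a}$ has $\ell_1$ norm 1 and agrees in sign with $f$. By (1), (2) and the order of $\Theta$,

$$\frac12\le\Theta\cdot p+\Xi\cdot p\le3^a\sqrt B\Big(q^{-ud/2}+\frac{\eta^{a-u}}{\sqrt s}\Big)\le\frac12\sqrt{B/B_0}.$$

This contradicts $B<B_0$. □

### 4.2. One Positive Component

We now choose the terms so that $\eta^{-(a-u)}$ is nearly the number of hubs.

**Theorem 2.** *Fix $0<\gamma<1$ and an integer $A\ge1$. For infinitely many $k$ there is a graph with $k^{O(1)}$ vertices on which every embedding has the following properties.*

*(a) Some labeling with at most $k$ non-indicators, no crossing edges and $t=1$ has cost at least $k^{3-\gamma}$.*

*(b) For each $1\le e\le k^A$, some labeling with at most $k$ non-indicators, at most $e$ crossing edges and $t=1$ has cost at least $k^{2-\gamma}e$.*

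*The exponent in the size of the graph depends only on $\gamma$ and $A$.*

*Proof.* **The Terms:** Each of the $a\ge2$ groups has a left half and a right half, each with $b=dM$ positions. The integers $d$ and $M$ are chosen below. Call position $i$ *marked* if $z_i=-1$.

All terms are positive, and each requires certain positions to be marked. A term of the first kind names one position in every group, with an even number of them in right halves. A term of the second kind names a left and a right position in the same group. The number of hubs is at most

$$\tfrac12(2b)^a(2q)^a+ab^2(2q)^2\le(4bq)^a.$$

**The Test Functions:** Let $\mu_{x,y}$ be the uniform distribution on the strings of one group with $x$ left marks and $y$ right marks. Put $\psi_0=\frac12(\mu_{1,0}-\mu_{0,1})$. On the support of $\psi_0^{\otimes a}$ each group has one mark, and $f$ is positive exactly when the number of right marks is even. So the sign condition of Lemma 3 holds.

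If $\pi$ has degree less than $d$, then $\mu_{x,y}\cdot\pi$ is a polynomial in $x$ and $y$ of degree less than $d$, by the symmetrization of Minsky & Papert (1969). Let $\lambda_1,\dots,\lambda_d$ be the Lagrange basis polynomials for the nodes $1,\dots,d$. Interpolation gives

$$\mu_{x,y}\cdot\pi=\sum_{i,j=1}^d\lambda_i(x/M)\lambda_j(y/M)\,(\mu_{iM,jM}\cdot\pi).$$

Hence $\psi_0+\psi_1$ has order $d$ if we set

$$\psi_1=-\frac12\sum_{i,j=1}^d\big[\lambda_i(1/M)\lambda_j(0)-\lambda_i(0)\lambda_j(1/M)\big]\mu_{iM,jM}.$$

Each bracket is a polynomial in $1/M$ with no constant term. So $\|\psi_1\|_1\le\eta:=C_d/M$, for some $C_d\ge1$ that depends only on $d$.

Every string in the support of $\psi_1$ has marks in both halves. Lemma 3 therefore flips only positive legs, and $t$ remains 1.

**Choosing the Parameters:** Fix an integer $\rho$ with $7/(\rho+2)\le\gamma$, and put $d=(A+2)\rho(\rho+2)$. Fix an even $q\ge\max\{8d,288C_d^2\}$, and put $M=q^\rho$, so that $\eta\le1$. For any $u\ge1$, let

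$$a=\rho u,\qquad k=q^{(\rho+2)a},\qquad r=4k^{2A+1}.$$

There are at most $(4dq^{\rho+1})^a\le k/2$ hubs, and there are $(2q)^{2ba}=k^{O(1)}$ columns.

Let $s\le k^A$. We have

$$q^{ud}=k^{A+2}\ge s\,q^{(2\rho-2)a},\qquad\eta^{-2(a-u)}\ge C_d^{-2a}q^{(2\rho-2)a}.$$

In particular $B_0\le k^{A+2}$, so $r\ge4s\sqrt{B_0}$. Moreover,

$$B_0\ge\frac s{16}\Big(\frac{q^{2\rho-2}}{9C_d^2}\Big)^a\ge2s\,q^{(2\rho-3)a}\ge2s\,k^{2-\gamma}.$$

For (a), take $s=k/2$ and pay for the flips with non-indicators. For (b), take $s=e$ and pay with crossing edges. □

### 4.3. Few Components of Either Sign

The labelings in Theorem 2 may have many negative components. The next theorem shows that the cost remains polynomially larger than $k+T$ when all components are counted. We do not determine the exact exponent in this regime. It lies between $1+c$ and 3.

The *approximate degree* of a $\pm1$-valued function on a cube is the least degree of a polynomial within $1/3$ of it everywhere. Replacing $1/3$ by another constant in $(0,1)$ changes it by at most a constant factor. We use two published results.

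1. Deciding whether $N$ binary-coded integers from a range of size $N^2$ are distinct has approximate degree $\Omega(N^{2/3})$ (Aaronson & Shi, 2004; Ambainis, 2005).
2. The OR of $N$ copies of a Boolean function on disjoint inputs has approximate degree $\Omega(\sqrt N)$ times that of the function (Ben-David et al., 2018).

Together they give a function whose approximate degree far exceeds its certificate size. Such separations are known; see Bun & Thaler (2017).

**Theorem 3.** *There is a constant $c>0$ such that, for infinitely many $k$, some graph with $k^{O(1)}$ vertices has the following property. Under every embedding, some labeling with at most $k$ non-indicators, no crossing edges and $T\le k$ has cost at least $k^{1+c}$.*

*Proof.* **The Test Functions:** Let $N$ be a power of two. A group of $m_0=2N^2\log_2N$ bits encodes $N$ lists, each of $N$ integers from a range of size $N^2$. Put $f_0=+1$ if some list has distinct entries, and $f_0=-1$ otherwise.

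By the two results above and linear programming duality, there is a function $\psi$ of order $d=\Omega(N^{7/6})$ with $\|\psi\|_1=1$ and $\psi\cdot f_0\ge0.95$. Split it into the part $\psi_0$ that agrees in sign with $f_0$ and the remainder $\psi_1$. After rescaling, $\|\psi_0\|_1=1$ and $\|\psi_1\|_1\le\eta:=1/36$.

**The Terms:** Every input of $f_0$ has a *certificate*, a partial assignment that forces its value, with at most $\omega=4N\log_2N$ bits. It consists of one list of distinct entries, or of one collision in every list.

A term chooses a certificate of at most $\omega$ bits in each group. Its sign is the product of the forced values. Thus $f$ is the product of $f_0$ over the groups, and every string satisfies some term.

Take $q=2$. There are at most $H^a$ hubs, where $H=(8m_0+4)^\omega$. Since $\log H=O(N\log^2N)$, we can fix $N$ so that $2^{d/2}\ge36H$.

**Cost and Number of Components:** Apply Lemma 3 with $a$ even, $u=a/2$, $s=H^a$ and $r=\lceil4s\sqrt{B_0}\rceil$, paying for flips with non-indicators. Here $B_0=s\,4^a/16$, and there are at most $2s$ non-indicators.

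Every column is adjacent to a hub that is an indicator. So each component of $G\setminus K$ contains the apex, a hub or a flipped leaf, and $T\le2s+1$.

Put $k=2s+1$. The graph has $k^{O(1)}$ vertices. For large $a$ we have $B_0\ge k^{1+c}$ with $c=1/\log_2H$. □

## 5. Learning under Random Classification Noise

Let $D$ be a distribution over examples, and let the target $h^*$ be compatible with every example in its support. Each observed label $\ell(x)$ is $h^*(x)$, reversed independently with a known probability $0\le\alpha<1/2$. Write $\mathsf{err}_D(h)=\Pr[h(x)\ne\ell(x)]$ and $\beta=1-2\alpha$.

We first build the embedding from the unlabeled data, and then train a linear separator on it. The learner never identifies a non-indicator. Its update is the known noise-tolerant Perceptron step (Bylander, 1994; Diakonikolas et al., 2023), whose short analysis we include.

**Algorithm 2** Learning Two-Sided Disjunctions with a Linear Probe

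```
Input: unlabeled set U, labeled examples x_1, ..., x_m, noise rate α
Let φ be the embedding of G_com(U), with φ(x) = 0 if x is not a clique
Set w_1 = 0
for i = 1 to m do
    Let h_i(x) = sign⟨w_i, φ(x)⟩, with sign(0) = 1
    Set w_{i+1} = w_i + ( ℓ(x_i) − β h_i(x_i) ) φ(x_i)
Output: h_i for a uniformly random i in {1, ..., m}
```

**Theorem 4.** *Let $U$ consist of at least $\frac{3n^2}\epsilon\ln\frac{n^2}\delta$ independent draws from $D$. With probability at least $1-\delta$ over $U$, the following holds for all compatible targets $h^*$ simultaneously. Let $B=B_\phi(h^*)$, so that*

$$B=O\big(k^3\log^6n+(t+1)\log^4n\big).$$

*Given $m\ge B\big(\frac3\epsilon+\frac{9\alpha}{\epsilon^2}\big)$ labeled examples, Algorithm 2 runs in polynomial time and outputs a hypothesis of expected error at most $\alpha+\epsilon$.*

*Proof.* **Examples That Are Not Cliques:** We argue as in Lemma 1 of the supplement to Balcan et al. (2013). With probability at least $1-\delta$, every pair of variables that co-occurs with probability at least $\epsilon/(3n^2)$ is an edge. The examples that are not cliques then have mass at most $\epsilon/3$. This event does not depend on the target. A compatible target has no crossing edges, so Theorem 1 gives the bound on $B$.

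**Bounding the Number of Mistakes:** Let $w^*$ be a probe with $\|w^*\|^2=B$. Let $d_i$ be the probability that $x_i$ is a clique and $h_i(x_i)\ne h^*(x_i)$, and put $S=\beta\sum_id_i$.

Given $w_i$ and $x_i$, the expected update is $2\beta h^*(x_i)\phi(x_i)$ on such a mistake, and zero otherwise. Therefore $\mathbb E\langle w_{m+1},w^*\rangle\ge2S$.

The expected update has a nonpositive inner product with $w_i$. The second moment of $\ell(x_i)-\beta h_i(x_i)$ is $1-\beta^2\le4\alpha$, plus $4\beta^2$ on a mistake. Therefore $\mathbb E\|w_{m+1}\|^2\le4\alpha m+4S$.

Cauchy–Schwarz gives $S^2\le B(\alpha m+S)$, and so $S\le B+\sqrt{\alpha Bm}$.

**Generalization Error and Running Time:** Since $\mathsf{err}_D(h)=\alpha+\beta\Pr[h(x)\ne h^*(x)]$, the expected error of the output is at most $\alpha+\epsilon/3+S/m\le\alpha+\epsilon$. Each update takes polynomial time by Theorem 1. □

Let $C_{D,\chi}(\epsilon)$ be the set of pairs $(h_+,h_-)$ that are compatible with all but an $\epsilon$ mass of examples. On the event in the proof, it contains all $2^T$ signings of the components of $G\setminus K$. It also contains $(V\setminus K',\emptyset)$ for every $K'\subseteq K$.

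Thus both $t$ and $k$ are at most $\log_2|C_{D,\chi}(\epsilon)|$. For every distribution, the number of labels is polynomial in $\log|C_{D,\chi}(\epsilon)|$, $\log n$ and $1/\epsilon$.

By comparison, Theorem 5 of Balcan et al. (2013) has a term of order $k^4/\epsilon^3$ and a term proportional to $1/\epsilon_0$, which can be arbitrarily large. As in that theorem, our output need not itself be a two-sided disjunction.
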